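\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\W{\mathcal{W}}
\def\C{\mathcal{C}}
\def\bB{\boldsymbol{B}}
\def\bC{\boldsymbol{C}}
\def\bI{\boldsymbol{I}}
\def\bM{\boldsymbol{M}}
\def\bR{\boldsymbol{R}}
\def\bU{\boldsymbol{U}}
\def\bV{\boldsymbol{V}}
\def\bW{\boldsymbol{W}}
\def\bX{\boldsymbol{X}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Proximal Alternating
Gaussian Independent Vector Analysis}
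\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent vector analysis with Gaussian sources (IVA-G) separates several
related datasets at once from their second order statistics. Cosserat,
Gabrielson, Chouzenoux, Pesquet and Adali introduced the algorithm PALM-IVA-G
for this task, together with a theorem asserting that its iterates converge to
a critical point of a regularized likelihood. We give a short direct proof of
that theorem. One trace inequality justifies the stepsizes and shows that the
cost has compact sublevel sets. A factorization of the precision matrices then
removes the only non-smooth feature of the problem, so that the classical
{\L}ojasiewicz inequality for analytic functions suffices. No abstract
convergence theorem, subdifferential calculus or o-minimal structure is used.
The proof covers all admissible parameters and inner loops, under a weaker
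hypothesis on the data, which is also necessary.
\end{abstract}

\begin{IEEEkeywords}
IVA, PALM algorithm, blind source separation, {\L}ojasiewicz inequality,
convergence of iterates
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{B}{lind} source separation seeks to recover unobserved signals
from linear mixtures with unknown coefficients. \emph{Independent component
analysis} does so by assuming that the signals are independent \cite{Comon}.
When several related datasets are available, one speaks of \emph{joint blind
source separation} (JBSS), and \emph{independent vector analysis} (IVA)
\cite{Kim} also exploits the dependence between matching sources of different
datasets. Its Gaussian version, IVA-G \cite{Anderson}, sees the data only
through their covariance.

The IVA-G likelihood is not concave, so the convergence of an iterative solver
needs an argument. Following their conference paper \cite{Cosserat23},
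Cosserat \emph{et al.} \cite{Cosserat24} treat the demixing matrices and the
precision matrices of the sources as two blocks of variables, and apply the
\emph{proximal alternating linearized minimization} (PALM) method of
\cite{BST}. Their algorithm, \textbf{PALM-IVA-G}, has since served as the basis
of an unrolled network \cite{Blaise}. Their main result
\cite[Theorem~2]{Cosserat24} is that the whole sequence of iterates converges
to a critical point. Its proof, the only one we know of, verifies five
hypotheses in order to invoke the general theorem of \cite{BST}. It uses
separate estimates for the cost and for each block of iterates, and obtains the
non-smooth Kurdyka--{\L}ojasiewicz (KL) property from the theory of o-minimal
structures. General theorems that allow repeated updates of a block, such as
those of \cite{CPR,XuYin,Briceno}, also rest on the non-smooth KL property.

We simplify the proof in three ways. First, the cost has compact sublevel sets,
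for an elementary reason, and this replaces all the boundedness estimates.
Second, the cost becomes analytic after a polynomial change of variables, so
the only non-elementary result we need is the gradient inequality of
{\L}ojasiewicz \cite{Loj}. Third, we compare every quantity in an outer
iteration with one scalar, the square root of the decrease of the cost. The
inner loops then need no separate analysis, and convergence follows in a few
lines.

The techniques have precedents. Combining a descent estimate, a stationarity
estimate and a {\L}ojasiewicz inequality is the scheme of \cite{AMA,ABS,BST}.
Transferring that inequality through a parametrization of the constraint set is
an idea of Schneider and Uschmajew \cite[Proposition~2.2]{SU}. Our
Lemma~\ref{lem:loj} is a variant of their result, applied to the factorization
of Burer and Monteiro \cite{BM}. The doubled stepsize range for a convex block
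is classical \cite{CW}. Square roots of decreases are also used by Yang
\cite{Yang}, whose regularized desingularizing function serves the same purpose
as our inequality \eqref{eq:shift}. Our contribution is the reduction of the
\textbf{PALM-IVA-G} theorem to these few elements.

Section~\ref{sec:problem} recalls the problem. Section~\ref{sec:algo} states
the properties of the cost and of the updates. The convergence theorem is in
Section~\ref{sec:conv}, the two proofs are compared in
Section~\ref{sec:compare}, and Section~\ref{sec:conc} closes the paper. The
appendices contain the proofs.

\section{The IVA-G problem}
\label{sec:problem}

\subsection{Notation}

Matrices and vectors are in bold, and tensors, seen as lists of matrices, are
calligraphic. All spaces carry the Frobenius scalar product
$\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. The spectral norm is
$\|\cdot\|_{\rm S}$. We write $\mathcal{S}_K^+$ for the cone of symmetric
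positive semi-definite $K\times K$ matrices and $\preceq$ for the Loewner
order. The diagonal of $\bM$ is the vector $\diag(\bM)$, and $\Diag(\bv)$ is
the diagonal matrix with diagonal $\bv$. The domain of a function is the set
where it is finite. The indices $k$ and $n$ range over $\{1,\ldots,K\}$ and
$\{1,\ldots,N\}$.

\subsection{JBSS and the IVA-G model}

We observe $K$ datasets $\bX^{[k]}\in\R^{N\times V}$, each made of $V$ samples
of a mixture of $N$ sources. In IVA-G, the $n$-th sources of the $K$ datasets
form a centered Gaussian vector, and these $N$ vectors are independent. The
unknowns are the demixing matrices $\W=(\bW^{[k]})_k$ and the precision
matrices $\C=(\bC_n)_n$ of those vectors. We gather them in
\[
z=(\W,\C)\in E=\R^{N\times N\times K}\times\R^{K\times K\times N}.
\]
Let $\bw_n^{[k]\top}$ be the $n$-th row of $\bW^{[k]}$, and let
$\bW_n\in\R^{K\times KN}$ be block diagonal with blocks
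$\bw_n^{[1]\top},\ldots,\bw_n^{[K]\top}$.

The empirical covariance $\bR\in\mathcal{S}_{KN}^+$ has blocks
$\bR_{kl}=\frac1V\bX^{[k]}\bX^{[l]\top}$, and its $k$-th block column is
denoted by $\bR^{[k]}$. In \cite{Cosserat24}, $\bR$ is supposed non-singular.
We need only the following consequence.

\begin{assumption}
\label{as:data}
There is $\mu>0$ such that $\bR_{kk}\succeq\mu\bI_N$ for every $k$.
\end{assumption}

\subsection{Regularized cost function}

Fix any $\alpha>0$ and $\epsilon>0$, and define the closed convex sets
\[
Q_\W=\R^{N\times N\times K},\qquad Q_\C=(\epsilon\bI_K+\mathcal{S}_K^+)^N,
\]
and $Q=Q_\W\times Q_\C$. The cost $J^{\rm Reg}_{\rm IVA-G}$ of
\cite{Cosserat24}, written $J$ here, is
\begin{equation}
J(\W,\C)=h(\W,\C)+f(\W)+g(\C),
\end{equation}
where
\begin{align*}
h(\W,\C)&=\frac12\,q_\C(\W)
 +\frac{\alpha}{2}\sum_n\|\diag(\bC_n)-\boldsymbol{1}_K\|^2,\\
q_\C(\W)&=\sum_n\tr(\bC_n\bW_n\bR\bW_n^\top),\\
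f(\W)&=-\sum_k\log|\det\bW^{[k]}|,\\
g(\C)&=\begin{cases}
-\frac12\sum_n\log\det\bC_n&\text{if }\C\in Q_\C,\\
+\infty&\text{otherwise,}
\end{cases}
\end{align*}
with the convention $-\log0=+\infty$.

Let $\Omega\subset E$ be the open set where all $\det\bW^{[k]}\neq0$ and all
$\det\bC_n>0$. Dropping the constraint gives the function
\[
F(\W,\C)=h(\W,\C)+f(\W)-\frac12\sum_n\log\det\bC_n ,
\]
which is real analytic on $\Omega$. We have $\dom J=\Omega\cap Q$, and $J=F$ on
this set.

\section{Minimization algorithm}
\label{sec:algo}

\subsection{Mathematical properties of $J$}

Assumption~\ref{as:data} is in force throughout this section. The stepsize of
\cite{Cosserat24} for the block $\W$ is defined from $L_\W(\C)=\rho_\C\,\varrho$,
where
\[
\rho_\C=\max_n\|\bC_n\|_{\rm S},\qquad
\varrho=\max_k\|\bR^{[k]}\|_{\rm S}.
\]

\paragraph{Growth}
The data enter our estimates only through the next inequality.

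\begin{lemma}
\label{lem:trace}
For every $(\W,\C)\in Q$,
\begin{equation}
\label{eq:trace}
\epsilon\mu\|\W\|^2\le q_\C(\W)\le L_\W(\C)\|\W\|^2 .
\end{equation}
In particular, $L_\W(\C)\ge\epsilon\mu$.
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:trace}.
\end{IEEEproof}

The penalty involves only the diagonal of $\bC_n$. It nevertheless controls the
trace, and hence every eigenvalue of this positive definite matrix. With
\eqref{eq:trace}, this gives the following.

\begin{lemma}
\label{lem:compact}
For every $v\in\R$, the set $\{z\in E: J(z)\le v\}$ is compact.
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:compact}.
\end{IEEEproof}

\paragraph{Stationarity}
For $\eta\ge0$, we call $z\in\dom J$ \emph{$\eta$-stationary} if
\begin{equation}
\label{eq:stat}
(\forall z'\in Q)\quad
\langle\nabla F(z)\mid z'-z\rangle\ge-\eta\|z'-z\| .
\end{equation}
To relate $\eta$ to the value of the cost, we use the following classical
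result \cite[p.~92]{Loj} (see also \cite{AMA,SU}).

\begin{theorem}[{\L}ojasiewicz]
\label{thm:loj}
Let $\Phi$ be real analytic near a point $\bar y$ of a Euclidean space. There
exist $\theta\in(0,1)$ and $\kappa>0$ such that
$|\Phi(y)-\Phi(\bar y)|^\theta\le\kappa\|\nabla\Phi(y)\|$ for all $y$ in an
open neighborhood of $\bar y$.
\end{theorem}

Substituting $\bC_n=\epsilon\bI_K+\bB_n\bB_n^\top$ carries it over to $J$.

\begin{lemma}
\label{lem:loj}
Let $S\subset\dom J$ be compact and let $v\in\R$. There exist
$\theta\in[\frac12,1)$ and $\kappa,\tau>0$ such that, for every $\eta\ge0$,
every $\eta$-stationary $z\in S$ with $|J(z)-v|<\tau$ satisfies
\[
|J(z)-v|^\theta\le\kappa\eta .
\]
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:loj}.
\end{IEEEproof}

\subsection{The PALM-IVA-G algorithm}

For $p\in\{f,g\}$ and $c>0$, let $\prox_{cp}(x')$ be the set of minimizers of
$u\mapsto\frac12\|u-x'\|^2+c\,p(u)$. Algorithm~\ref{alg} is the method of
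\cite{Cosserat24}, run without outer termination. There, the numbers $n_\W(i)$
and $n_\C(i)$ of inner updates result from stopping tests. We let them be
chosen by any rule.

\begin{algorithm}[ht]
\caption{PALM-IVA-G \cite{Cosserat24}}
\label{alg}
\begin{algorithmic}[1]
\Require $z^{(0)}=(\W^{(0)},\C^{(0)})\in\dom J$, $\gamma_\W\in(0,1)$,
$\gamma_\C\in(0,2)$, integers $\overline n_\W,\overline n_\C\ge1$
\State $(\W,\C)\gets z^{(0)}$
\For{$i=0,1,\ldots$}
 \State $c\gets\gamma_\W/L_\W(\C)$
 \For{$j=1,\ldots,n_\W(i)$, with $1\le n_\W(i)\le\overline n_\W$}
  \State $\W\gets$ a point of $\prox_{cf}(\W-c\nabla_\W h(\W,\C))$
 \EndFor
 \State $c\gets\gamma_\C/\alpha$
 \For{$j=1,\ldots,n_\C(i)$, with $1\le n_\C(i)\le\overline n_\C$}
  \State $\C\gets$ a point of $\prox_{cg}(\C-c\nabla_\C h(\W,\C))$
 \EndFor
 \State $z^{(i+1)}=(\W^{(i+1)},\C^{(i+1)})\gets(\W,\C)$
\EndFor
\end{algorithmic}
\end{algorithm}

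The matrices passed to $\prox_{cg}$ are symmetric, since
\[
\nabla_{\bC_n}h=\tfrac12\bW_n\bR\bW_n^\top
 +\alpha\Diag(\diag(\bC_n)-\boldsymbol{1}_K).
\]
The known closed forms below (compare \cite[Lemmas~3 and~4]{Cosserat24}) thus
show that the updates exist. We make no other use of them.

\begin{lemma}
\label{lem:prox}
Let $c>0$, and let operations on vectors act entrywise.
\begin{enumerate}
\item[(i)] A point of $\prox_{cf}(\W')$ is obtained by replacing each matrix of
$\W'$, with singular value decomposition
$\bU\Diag(\boldsymbol{\sigma})\bV^\top$, by
\[
\bU\Diag\Big(\tfrac12\big(\boldsymbol{\sigma}
+\sqrt{\boldsymbol{\sigma}^2+4c}\big)\Big)\bV^\top .
\]
\item[(ii)] If the matrices of $\C'$ are symmetric, a point of
$\prox_{cg}(\C')$ is obtained by replacing each of them, with orthogonal
eigendecomposition $\bU\Diag(\boldsymbol{\lambda})\bU^\top$, by
\[
\bU\Diag\Big(\max\Big\{\epsilon,\tfrac12\big(\boldsymbol{\lambda}
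+\sqrt{\boldsymbol{\lambda}^2+2c}\big)\Big\}\Big)\bU^\top .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:prox}.
\end{IEEEproof}

\begin{remark}
Formula (ii) is printed in \cite{Cosserat24} with a singular value
decomposition. The two versions agree on positive definite matrices. In
general, signed eigenvalues are needed to obtain the proximity operator, by
which the update is defined: for $K=N=1$ and $\C'=-1$, the singular value
version returns a negative number, which is outside $\dom g$.
\end{remark}

Because $h$ is quadratic in each block, a single computation describes both
kinds of update. Set
\[
a=\frac12\min\Big\{\Big(\frac1{\gamma_\W}-1\Big)\epsilon\mu,\;
\Big(\frac2{\gamma_\C}-1\Big)\alpha\Big\}>0 .
\]

\begin{lemma}
\label{lem:step}
Suppose that one inner update, with stepsize $c$, takes $z\in\dom J$ to $z^+$
by moving the block $x\in\{\W,\C\}$ to $x^+=x+d$. Then
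\begin{equation}
\label{eq:descent}
J(z^+)\le J(z)-a\|d\|^2 ,
\end{equation}
and, for every $u\in Q_x$,
\begin{equation}
\label{eq:vi}
\langle\nabla_xF(z^+)\mid u-x^+\rangle\ge-c^{-1}\|d\|\,\|u-x^+\| .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:step}.
\end{IEEEproof}

\section{Convergence result}
\label{sec:conv}

The following statement contains \cite[Theorem~2]{Cosserat24}.

\begin{theorem}[Convergence of the iterates]
\label{thm:main}
Under Assumption~\ref{as:data}, every sequence $(z^{(i)})_{i\in\N}$ generated
by Algorithm~\ref{alg} satisfies $\sum_i\|z^{(i+1)}-z^{(i)}\|<+\infty$ and
converges to a critical point $z^*=(\W^*,\C^*)$ of $J$.
\end{theorem}

As in \cite{Cosserat24,BST}, critical means that $0$ belongs to the limiting
subdifferential $\partial J(z^*)$. This set contains the Fr\'echet
subdifferential by definition, so it is enough to show that $z^*\in\dom J$ and
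\begin{equation}
\label{eq:frechet}
J(z)\ge J(z^*)+o(\|z-z^*\|)\quad\text{as }z\to z^* .
\end{equation}

The proof, given in Appendix~\ref{app:main}, follows the scalar
\begin{equation}
\label{eq:s}
s_i=\sqrt{J(z^{(i)})-J(z^{(i+1)})}.
\end{equation}
By Lemmas~\ref{lem:compact} and~\ref{lem:step}, the $i$-th outer iteration
travels a distance $O(s_i)$ and ends at an $O(s_i)$-stationary point.
Lemma~\ref{lem:loj} turns the second fact into $\sum_is_i<+\infty$, and the
first then gives convergence.

\begin{remark}
Algorithm~\ref{alg} follows the text of \cite{Cosserat24}, where
$\overline n_\W$ and $\overline n_\C$ bound the inner loops. Its pseudocode can
also be read as prolonging a loop beyond these numbers as long as the last
update exceeds a fixed positive tolerance. Theorem~\ref{thm:main} covers that
reading too. Indeed, $J$ is bounded below by Lemma~\ref{lem:compact}, so by
\eqref{eq:descent} only finitely many updates in the whole run exceed the
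tolerance. The loop lengths are therefore still bounded.
\end{remark}

\begin{remark}
Assumption~\ref{as:data} is necessary. If $\bR_{kk}\bv=0$ with $\|\bv\|=1$,
then $\bv^\top\bX^{[k]}=0$. For $t>-1$, replacing $\bW^{[k]}$ by
$\bW^{[k]}(\bI_N+t\bv\bv^\top)$ leaves $h$ unchanged and adds $-\log(1+t)$ to
$f$. Hence $\nabla_\W F$ vanishes nowhere on $\Omega$. As $\W$ is
unconstrained, $\nabla_\W F$ is the $\W$-component of every limiting
subgradient of $J$, so $J$ has no critical point.
\end{remark}

\begin{remark}
The proof is unchanged if $\varrho$ is replaced by
$\max_k\|\bR_{kk}\|_{\rm S}\le\varrho$. This constant equals $1$ for whitened
datasets, and permits correspondingly longer steps in $\W$.
\end{remark}

\section{Comparison with the original proof}
\label{sec:compare}

The parts of the argument of \cite{Cosserat24} are replaced as follows.

\begin{enumerate}
\item \emph{Stepsize.} In \cite[Appendix~A]{Cosserat24}, $\nabla_\W h$ is
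computed entry by entry and its Lipschitz modulus is estimated. Here the upper
bound in \eqref{eq:trace} suffices, and this gradient is never computed.

\item \emph{Boundedness.} There are three arguments in
\cite[Appendix~E]{Cosserat24}. The cost is bounded below by eliminating $\C$
and applying Hadamard's inequality. The precision matrices are bounded by a
recursion through the explicit proximity operator, under the extra condition
$\epsilon<\sqrt{\gamma_\C/(2\alpha)}$. A further estimate bounds the demixing
matrices. Lemma~\ref{lem:compact} replaces all three. It does not involve the
algorithm and holds for every $\epsilon>0$.

\item \emph{Geometry.} The original proof needs the o-minimality of
$\R_{\rm an,exp}$ and the KL theorem for non-smooth definable functions. We
need only their smooth predecessor, Theorem~\ref{thm:loj}, and the chain rule.

\item \emph{Conclusion.} The original proof ends by citing
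\cite[Theorem~1]{BST}, and leaves its adaptation to repeated updates to the
reader. Appendices~\ref{app:step} and~\ref{app:main} carry out this part in
full, including the repeated updates and the range $1\le\gamma_\C<2$.
\end{enumerate}

\section{Conclusion}
\label{sec:conc}

We have proved the convergence of \textbf{PALM-IVA-G} from three features of
its cost. The sublevel sets are compact, the coupling term is quadratic in each
block, and the cost is analytic up to a convex constraint with a polynomial
parametrization. Beyond textbook linear algebra and calculus, the proof relies
only on the classical {\L}ojasiewicz inequality. It also shows that the theorem
holds exactly when each dataset, taken alone, has a non-singular empirical
covariance.

\appendices

\section{Proof of Lemma~\ref{lem:trace}}
\label{app:trace}

The matrix $\bM_n=\bW_n\bR\bW_n^\top$ is positive semi-definite, and
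$\epsilon\bI_K\preceq\bC_n\preceq\rho_\C\bI_K$. Therefore
\[
\epsilon\tr\bM_n\le\tr(\bC_n\bM_n)\le\rho_\C\tr\bM_n .
\]
Moreover, $\tr\bM_n=\sum_k\bw_n^{[k]\top}\bR_{kk}\bw_n^{[k]}$, and
$\mu\bI_N\preceq\bR_{kk}\preceq\varrho\bI_N$ by Assumption~\ref{as:data} and
because $\bR_{kk}$ is a submatrix of $\bR^{[k]}$. Summing over $n$ gives
\eqref{eq:trace}.

\section{Proof of Lemma~\ref{lem:compact}}
\label{app:compact}

Let $z\in\dom J$. Let $\sigma$ run over the $KN$ singular values of the
matrices $\bW^{[k]}$, and $\lambda$ over the $KN$ eigenvalues of the matrices
$\bC_n$. All are positive. Use the lower bound in \eqref{eq:trace}, and apply
$\frac12(t-1)^2\ge t-\frac32$ to each diagonal entry of each $\bC_n$. As these
entries sum to $\sum\lambda$, we obtain
\begin{multline*}
J(z)\ge\sum_\sigma\Big(\frac{\epsilon\mu}{2}\sigma^2-\log\sigma\Big)\\
+\sum_\lambda\Big(\alpha\lambda-\frac12\log\lambda\Big)-\frac32\alpha KN .
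\end{multline*}
Each summand is bounded below on $(0,+\infty)$ and tends to $+\infty$ at both
ends. Thus $J$ is bounded below, and $J(z)\le v$ confines every $\sigma$ and
$\lambda$ to an interval $[1/\beta,\beta]$, with $\beta\ge1$ independent of
$z$. The points of $Q$ with this property form a compact subset of $\Omega$, on
which $J=F$ is continuous. The sublevel set is a closed subset of it.

\section{Proof of Lemma~\ref{lem:loj}}
\label{app:loj}

The polynomial map
\[
\pi\big(\W,(\bB_n)_n\big)=\big(\W,(\epsilon\bI_K+\bB_n\bB_n^\top)_n\big)
\]
sends $E$ onto $Q$. The set $Y=\pi^{-1}(S)$ is compact, since it is closed and
$\|\bB_n\|^2=\tr\bC_n-K\epsilon$. The function $\Phi=F\circ\pi$ is analytic on
the open set $\pi^{-1}(\Omega)\supset Y$.

Cover the compact set $Y\cap\{\Phi=v\}$ by finitely many of the neighborhoods
that Theorem~\ref{thm:loj} attaches to its points. The uncovered part of $Y$ is
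compact, so $|\Phi-v|\ge\tau$ on it for some $\tau\in(0,1]$. Choose
$\theta\in[\frac12,1)$ and $\kappa_0>0$ at least as large as the finitely many
exponents and constants. Then, for $y\in Y$ with $|\Phi(y)-v|<\tau$,
\begin{equation}
\label{eq:uniform}
|\Phi(y)-v|^\theta\le\kappa_0\|\nabla\Phi(y)\| .
\end{equation}

Now let $z\in S$ be $\eta$-stationary, and write $z=\pi(y)$ with $y\in Y$. For
$e\in E$, take $z'=\pi(y-te)\in Q$ in \eqref{eq:stat}, divide by $t>0$, and let
$t\to0$. By the chain rule,
\[
\langle\nabla\Phi(y)\mid e\rangle\le\eta\,\|\mathrm{D}\pi(y)e\| .
\]
Hence $\|\nabla\Phi(y)\|\le\eta\max_Y\|\mathrm{D}\pi\|_{\rm S}$. Since
$\Phi(y)=J(z)$, the lemma follows from \eqref{eq:uniform}.

\section{Proof of Lemma~\ref{lem:prox}}
\label{app:prox}

Both problems split over the matrices of the tensor. We use the
Hoffman--Wielandt and Mirsky inequalities \cite[Sections~6.3 and~7.3]{HJ}:
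$\|\bM-\bM'\|$ is at least the Euclidean distance between the ordered singular
values of $\bM$ and $\bM'$, and, for symmetric matrices, at least that between
their ordered eigenvalues. For one matrix, the objectives in (i) and (ii) are
therefore respectively at least
\begin{gather*}
\sum_l\min_{t>0}\Big(\frac12(t-\sigma_l)^2-c\log t\Big),\\
\sum_l\min_{t\ge\epsilon}\Big(\frac12(t-\lambda_l)^2-\frac c2\log t\Big).
\end{gather*}
These scalar problems are convex, and differentiation shows that their
minimizers are the values in the statement. The stated matrices attain the
bounds, because they keep the orthogonal factors of the input.

\section{Proof of Lemma~\ref{lem:step}}
\label{app:step}

Freeze the other block, and view $h$ and $J$ as functions of the active one.
Let $(p,L,\gamma)$ be $(f,L_\W(\C),\gamma_\W)$ or $(g,\alpha,\gamma_\C)$
accordingly, so that $c=\gamma/L$. The function $h$ is quadratic, and its
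Hessian $H$ satisfies $0\preceq H\preceq L\Id$. For $\W$ this is
Lemma~\ref{lem:trace}. For $\C$, $H$ is $\alpha$ times the orthogonal
projection onto the diagonal entries.

By definition of the update, $x^+$ minimizes
\begin{equation}
\label{eq:model}
u\mapsto p(u)+\langle\nabla h(x)\mid u-x\rangle+\frac1{2c}\|u-x\|^2 .
\end{equation}
The second order expansion of $h$ at $x$ is exact, so \eqref{eq:model} differs
by a constant from
\[
m(u)=J(u)+\frac12\langle u-x\mid M(u-x)\rangle,\quad M=c^{-1}\Id-H .
\]
The eigenvalues of $M$ lie in $[(1-\gamma)/c,\,1/c]$. Consequently,
\[
J(x)-J(x^+)\ge m(x)-m(x^+)+\frac{1-\gamma}{2c}\|d\|^2 .
\]
For the block $\W$, we have $m(x)-m(x^+)\ge0$ and
$1/c\ge\epsilon\mu/\gamma_\W$. For the block $\C$, the function $g$ is convex,
so \eqref{eq:model} is $c^{-1}$-strongly convex and
$m(x)-m(x^+)\ge\|d\|^2/(2c)$, with $1/c=\alpha/\gamma_\C$. In both cases
\eqref{eq:descent} follows, and in particular $z^+\in\dom J$.

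Let $u\in Q_x$. Since $Q$ is convex and $\Omega$ is open, $J=F$ at
$x^++t(u-x^+)$ for small $t\ge0$. The right derivative of $m$ along this
segment is non-negative at $t=0$, that is,
\[
\langle\nabla_xF(z^+)+Md\mid u-x^+\rangle\ge0 .
\]
As $\gamma<2$, we have $\|M\|_{\rm S}\le1/c$, which gives \eqref{eq:vi}.

\section{Convergence proof}
\label{app:main}

\paragraph{Length of an outer iteration}
By \eqref{eq:descent}, all iterates, inner ones included, lie in
$S=\{J\le J(z^{(0)})\}$, which is compact by Lemma~\ref{lem:compact}. Hence the
inverse stepsizes $c^{-1}$ are bounded, and $J(z^{(i)})$ decreases to a finite
limit $v$. Put $r_i=J(z^{(i)})-v$. With $s_i$ as in \eqref{eq:s}, we have
$s_i^2=r_i-r_{i+1}$, and both $r_i$ and $s_i$ tend to $0$.

By \eqref{eq:descent} again, each update of the $i$-th outer iteration has
$\|d\|\le s_i/\sqrt a$. Therefore
\begin{equation}
\label{eq:length}
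\|z^{(i+1)}-z^{(i)}\|\le(\overline n_\W+\overline n_\C)\,s_i/\sqrt a .
\end{equation}

\paragraph{Stationarity of its endpoint}
Apply \eqref{eq:vi} to the last update of each block in this iteration. There
is a constant $b_1$, independent of $i$, such that for all $(\W',\C')\in Q$,
\begin{align*}
&\langle\nabla_\W F(\W^{(i+1)},\C^{(i)})\mid\W'-\W^{(i+1)}\rangle\\
&\hspace{9em}\ge-b_1s_i\|\W'-\W^{(i+1)}\|,\\
&\langle\nabla_\C F(\W^{(i+1)},\C^{(i+1)})\mid\C'-\C^{(i+1)}\rangle\\
&\hspace{9em}\ge-b_1s_i\|\C'-\C^{(i+1)}\| .
\end{align*}
The gradient $\nabla_\W F$ depends on $\C$ only through the polynomial map
$\nabla_\W h$, which is Lipschitz on the bounded set $S$. By \eqref{eq:length},
replacing $\C^{(i)}$ by $\C^{(i+1)}$ thus changes the first gradient by at most
$b_2s_i$ in norm, for a constant $b_2$. Adding the two inequalities, we find
that, with $b=2b_1+b_2$,
\begin{equation}
\label{eq:endpoint}
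z^{(i+1)}\text{ is }(b\,s_i)\text{-stationary.}
\end{equation}

\paragraph{Summability}
Take $\theta,\kappa,\tau$ from Lemma~\ref{lem:loj} for $S$ and $v$, and choose
$i_0$ with $r_{i_0}<\min\{\tau,1\}$. Let $i\ge i_0$. The lemma and
\eqref{eq:endpoint} give $r_{i+1}^\theta\le\kappa b\,s_i$. Since
$t\mapsto t^\theta$ is subadditive, $2\theta\ge1$ and $s_i\le1$,
\begin{equation}
\label{eq:shift}
r_i^\theta\le r_{i+1}^\theta+s_i^{2\theta}\le A\,s_i,\qquad A=\kappa b+1 .
\end{equation}
If $r_i>0$, multiplying by $s_i/r_i^\theta$ yields
\[
s_i\le A\,\frac{r_i-r_{i+1}}{r_i^\theta}
\le A\int_{r_{i+1}}^{r_i}t^{-\theta}\,\mathrm{d}t .
\]
If $r_i=0$, then $s_i$ and the integral are both zero. Hence
\[
\sum_{i\ge i_0}s_i\le A\int_0^1t^{-\theta}\,\mathrm{d}t=\frac{A}{1-\theta}.
\]
By \eqref{eq:length}, $\sum_i\|z^{(i+1)}-z^{(i)}\|<+\infty$, so $z^{(i)}$
converges to some $z^*\in S\subset\Omega\cap Q$.

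\paragraph{Criticality of the limit}
The gradient $\nabla F$ is continuous at $z^*$ and $s_i\to0$. Passing to the
limit in \eqref{eq:endpoint} gives $\langle\nabla F(z^*)\mid z-z^*\rangle\ge0$
for all $z\in Q$. Near $z^*$, the function $J$ equals $F$ on $Q$ and $+\infty$
outside $Q$. The first order expansion of $F$ at $z^*$ now gives
\eqref{eq:frechet}, and Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

\end{document}
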